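# Local Query Complexity of Convex Optimisation with Scaled Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes of a pairwise separable, scaled diagonally dominant convex program must be inspected to find one coordinate of its minimiser to within $\varepsilon$. The dominance factor is $\lambda<1$, the scaling vector is known, and the scaled minimiser lies in $[-1,1]^n$. For quadratic programs, the cost is known to be polynomial in $\kappa=1/(1-\lambda)$ and $1/\varepsilon$. For general couplings and any degree bound $\Delta\ge3$, we show that min-sum message-passing is worst-case optimal among all randomised algorithms, up to a factor of 9. For $\varepsilon<1/2$, the cost stays exponential in $\kappa$ when the curvature may vary by any fixed factor $M>1$. Our main result is that this barrier disappears when the couplings are bilinear. For arbitrary convex node terms satisfying the dominance condition, we give a randomised algorithm with $(2/\varepsilon)^{O(1+\log\kappa)}$ queries, independently of the size, the degrees and $M$. The same algorithm estimates the value of an optimal stopping problem with countable state space, horizon $T$ and rewards in $[0,1]$ from $(2T/\varepsilon)^{O(\log(2/\varepsilon))}$ simulator calls.

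## I. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j),\tag{1}$$
on a large graph $(V,E)$. A node $r$ wants to learn its own coordinate $x_r^\star$ of the minimiser. We study how much of the problem must be read for this purpose.

Min-sum message-passing gives one answer. Moallemi and Van Roy [2] proved that it converges under scaled diagonal dominance, extending the quadratic theory of [3]. Zhang and Fu [1] removed the requirement that the couplings $f_{ij}$ be convex, and so admitted bilinear couplings $a_{ij}x_ix_j$. Their error bound after $t$ iterations has order $M\kappa\lambda^t$, where $M$ measures the variation of the diagonal of the Hessian. They describe their bounds as conservative and ask for better ones. A recent variant [4] dispenses with dominance, but again lets every node work in every iteration.

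At rate $\lambda^t$, accuracy $\varepsilon$ takes about $\kappa\log(1/\varepsilon)$ iterations. The estimate then depends on a neighbourhood whose size can be exponential in $\kappa$. For quadratic $F$, this cost is avoidable: random walks estimate one coordinate with polynomially many queries [5]–[7]. That argument relies on linearity. In nonlinear problems, sampling must be nested. Sparse sampling costs exponentially much in the nesting depth [8], and the multilevel bounds of [9] concern a fixed depth. For the special case of optimal stopping, Chen and Goldberg [10] obtain a cost polynomial in the horizon, with degree of order $1/\varepsilon$.

We show that the cost depends on where the nonlinearity is located. In the table, $t=\lceil\ln(1/\varepsilon)/\ln(1/\lambda)\rceil$, and the last two rows have degree bound $\Delta\ge3$.

| Objective | Worst-case number of queries |
|---|---|
| Quadratic (known) | polynomial in $\kappa/\varepsilon$ |
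| Bilinear couplings, convex node terms (Theorem 3) | at most $(2/\varepsilon)^{O(1+\log\kappa)}$ |
| General couplings, fixed $M>1$, $\varepsilon<1/2$ (Theorem 2) | at least $c\,(2\varepsilon)^{-c(\kappa-1)}$, with $c=c(M,\Delta)>0$ |
| General couplings, unrestricted $M$ (Theorem 1) | $\Theta((\Delta-1)^{t-1})$, attained by message-passing |

The second row is the main result. It includes box-constrained and $\ell_1$-regularised diagonally dominant quadratic programs. To our knowledge, it is the first size-independent bound for this class that is quasi-polynomial in $\kappa/\varepsilon$.

Several ideas in the proofs come from earlier work. Hiding a reward among the leaves of a tree is the lower-bound method of [8]; we realise it inside a smooth convex objective. Our upper bound uses Newton's method for functions whose curvature changes slowly in relative terms [11], [12], geometrically graded sample sizes [13], and thinning [14]. The new step is to reduce the nonlinear problem to $O((1+\log\kappa)\log(2/\varepsilon))$ Newton steps, and to simulate them locally so that each step multiplies the cost by only an absolute constant.

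Section II sets up the model and Section III states the results. Sections IV and V contain the proofs. Section VI treats optimal stopping, and Section VII lists what remains open.

## II. Problem Formulation

### A. Distributed Convex Optimisation

Let $N_i$ denote the set of neighbours of node $i$.

**Assumption 1.** The components in (1) are twice continuously differentiable, $\inf_x\partial_i^2F(x)>0$ for every $i$, and for some $\lambda\in(0,1)$,
$$\sum_{j\in N_i}|\partial_i\partial_jF(x)|\le\lambda\,\partial_i^2F(x)\qquad(i\in V,\ x\in\mathbb R^n).\tag{2}$$
The minimiser satisfies $\|x^\star\|_\infty\le1$.

Such an $F$ is strongly convex. Following [1], its *conditioning value* is $\max_i\big(\sup\partial_i^2F/\inf\partial_i^2F\big)$. Let $\mathcal F(\lambda,\Delta,M)$ be the class of objectives satisfying Assumption 1 with degrees at most $\Delta$ and conditioning value at most $M\in[1,\infty]$. The number of nodes is unrestricted.

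**Remark 1.** Scaled diagonal dominance with a vector $w$ becomes (2) in the variables $x_i/w_i$. We assume that this substitution has been made. Message-passing does not need to know $w$, but the algorithm of Theorem 3 does.

The bilinear class needs no smoothness.

**Assumption 2.** The couplings are $f_{ij}=a_{ij}x_ix_j$, with $d_i:=\sum_{j\in N_i}|a_{ij}|>0$. Each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $f_i(x)-d_ix^2/(2\lambda)$ is convex, where $\lambda\in(0,1)$. The minimiser satisfies $\|x^\star\|_\infty\le1$.

For smooth $f_i$, this convexity requirement is exactly (2).

**Definition 1.** A *query* at any node $i$ returns $f_i$, $N_i$ and the couplings $f_{ij}$, $j\in N_i$. For a class $\mathcal C$, let $Q(\mathcal C,\varepsilon)$ be the least $Q$ with the following property: some adaptive randomised algorithm, making at most $Q$ queries, returns $x_r^\star$ to within $\varepsilon$ with probability at least $2/3$, for every $F\in\mathcal C$ and every given node $r$.

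Computation on the answers is not counted.

### B. Message-Passing Algorithm

Starting from $J^{(0)}_{i\to j}(x_j)=f_{ij}(0,x_j)$, the algorithm computes, up to additive constants,
$$J^{(t+1)}_{i\to j}(x_j)=\min_y\Big\{f_i(y)+f_{ij}(y,x_j)+\sum_{u\in N_i\setminus j}J^{(t)}_{u\to i}(y)\Big\},$$
$$x_i^{(t+1)}=\arg\min_y\Big\{f_i(y)+\sum_{u\in N_i}J^{(t)}_{u\to i}(y)\Big\}.$$
Thus $x_r^{(t)}$ is determined by the queries within distance $t-1$ of $r$.

**Notation.** Throughout, $0<\varepsilon<1$, $\kappa=1/(1-\lambda)$ and $\Lambda=1+\ln\kappa$. Note that $\kappa-1\le1/\ln(1/\lambda)\le\kappa$. Scalar functions and products act on arrays node by node.

## III. Main Results

### A. General Couplings

**Theorem 1.** Let $\Delta\ge3$ and $t=\lceil\ln(1/\varepsilon)/\ln(1/\lambda)\rceil$. Then
$$\tfrac13(\Delta-1)^{t-1}\le Q\big(\mathcal F(\lambda,\Delta,\infty),\varepsilon\big)\le3(\Delta-1)^{t-1}.$$
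The upper bound is achieved by $t$ iterations of message-passing.

The value $M=1$ describes quadratic objectives. The next result shows that exponential growth in $\kappa$ begins as soon as $M>1$. Its second part shows that this growth does not require widely different scales.

**Theorem 2.** (a) Let $d=\Delta-1\ge2$, $1<M<\infty$ and $\varepsilon<1/2$. Then
$$Q\big(\mathcal F(\lambda,\Delta,M),\varepsilon\big)\ge\frac{(2\varepsilon)^{-I/\ln(1/\lambda)}}{3M^2},\qquad I=\frac{M\ln M}{M+d-1}-\ln\frac{M+d-1}{d}>0.$$

(b) Let $\lambda\ge14/15$ and $\varepsilon<1/300$. Let $\mathcal C$ consist of the members of $\mathcal F(\lambda,7,2)$ whose Hessian has all its eigenvalues in $[14/\kappa,29]$ at every point. Then $Q(\mathcal C,\varepsilon)\ge\frac14(300\varepsilon)^{-c\kappa}$ for an absolute constant $c>0$.

### B. Bilinear Couplings

**Theorem 3.** There is an absolute constant $C$ such that, under Assumption 2, $x_r^\star$ can be estimated to within $\varepsilon$, with probability at least $2/3$, using at most
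$$(2/\varepsilon)^{C\Lambda}=(e\kappa)^{C\ln(2/\varepsilon)}$$
queries. From a query at $i$, the algorithm uses only $f_i$, $d_i$, and one neighbour $j$ drawn with probability $|a_{ij}|/d_i$, together with the sign of $a_{ij}$.

The bound is polynomial in $\kappa$ for fixed $\varepsilon$, and polynomial in $1/\varepsilon$ for fixed $\kappa$. It follows from a result that needs no symmetry.

**Theorem 4.** Let $V$ be countable. Suppose that each $v\in V$ carries

- a probability law on pairs $(u,s)\in V\times\{-1,1\}$, which defines $(Pz)_v=\mathbb E[sz_u]$, and
- a nondecreasing $\lambda$-Lipschitz function $\varphi_v:[-1,1]\to[-1,1]$, where $\lambda\in(0,1)$.

Let $x^\star\in[-1,1]^V$ be the unique solution of $x=\varphi(Px)$. Suppose that a query at $v$ returns $\varphi_v$ and an independent sample $(u,s)$. Then, for an absolute constant $C$, $(2/\varepsilon)^{C\Lambda}$ queries suffice to estimate $x_r^\star$ to within $\varepsilon$ with probability at least $2/3$.

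*Proof of Theorem 3 from Theorem 4.* Put $(Pz)_i=-\sum_ja_{ij}z_j/d_i$ and $\varphi_i(m)=\arg\min_x\{f_i(x)-d_imx\}$. Since $f_i$ is $(d_i/\lambda)$-strongly convex, $\varphi_i$ is nondecreasing and $\lambda$-Lipschitz. Coordinatewise optimality gives $x^\star=\varphi(Px^\star)$. As $\|x^\star\|_\infty\le1$, this equation still holds after the values of $\varphi_i$ are projected onto $[-1,1]$. ∎

## IV. Proofs of Theorems 1 and 2

### A. Computation Tree

We first remove the prefactor from the error bound of [1] by a maximum principle.

Form the tree of non-backtracking walks of length at most $t$ from $r$. Give each node and edge the component of (1) that it copies, and fix the variables at depth $t$ to zero. Each row of the resulting Hessian is a row of $\nabla^2F$ at some point, possibly with off-diagonal entries deleted. The tree objective is therefore strongly convex. By dynamic programming, the root coordinate of its minimiser $y$ is $x_r^{(t)}$ [1], [2].

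For a copy $v$ of node $i$, put $e_v=y_v-x_i^\star$. If $v$ is not fixed, then $\partial_iF$ vanishes both at $x^\star$ and at the values of $y$ around $v$. Integrating along the segment between these points and using (2) gives
$$|e_v|\le\lambda\max_{u\sim v}|e_u|.$$
At fixed nodes $|e_v|\le1$, so $|e_v|\le1$ everywhere. By induction on $s$, $|e_v|\le\lambda^s$ at all depths up to $t-s$. Hence $|x_r^{(t)}-x_r^\star|\le\lambda^t$.

A ball of radius $t-1$ has at most $\frac{\Delta}{\Delta-2}(\Delta-1)^{t-1}$ nodes. This proves the upper bound in Theorem 1.

### B. Hidden Sets of Leaves

**Lemma 1.** Suppose that $F_S,F_\emptyset\in\mathcal C$ differ only in the node terms on a random set $S$. Suppose that $\Pr(u\in S)\le\nu$ for each node $u$, and that the two minimisers always differ by more than $2\varepsilon$ at $r$. Then $Q(\mathcal C,\varepsilon)\ge1/(3\nu)$.

*Proof.* Run an algorithm on both inputs with the same coins. With probability at least $1/3$, both outputs are correct, and hence different. This requires the run on $F_\emptyset$ to query $S$, which has probability at most $Q\nu$. ∎

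For finite $M\ge1$, define $\rho_0$ by $\rho_0(0)=0$ and $\rho_0'(z)=\max(z,Mz)$. Then
$$\rho_0'(z)\ge\omega z\qquad\text{for all }\omega\in[1,M].\tag{3}$$
Below, $\rho$ is a $C^2$ function with $\rho'(0)=0$ and $1\le\rho''\le M$. We can take $\rho'$ uniformly as close to $\rho_0'$ as we wish.

Take the complete $d$-ary tree of depth $D$ with root $r$, where $d=\Delta-1$. For a set $S$ of leaves, let $y_u=1$ on $S$ and $y_u=-1$ on the other leaves. Writing $|v|$ for the depth of $v$, define
$$F_S(x)=\sum_{u\text{ child of }v}c^{|v|}\rho(\lambda'x_u-x_v)+\frac{c^D}{2}\sum_{u\text{ leaf}}(x_u-ay_u)^2,$$
where $0<a<1$, $0<\lambda'<\lambda$ and $c=M/(\lambda-\lambda')$.

At a non-leaf of depth $k$, let $\Sigma\ge1$ be the sum of $\rho''$ over the edges to its children. The diagonal Hessian entry is at least $c^k\Sigma$. The off-diagonal entries have total modulus at most $\lambda'c^k\Sigma+Mc^{k-1}\le\lambda c^k\Sigma$. At a leaf, the corresponding bounds are $c^D$ and $Mc^{D-1}\le\lambda c^D$. So (2) holds, and the conditioning value is at most $M$.

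The gradient at $0$ vanishes at non-leaves and has modulus at most $c^D$ at leaves. Applying (2) at a coordinate of largest modulus shows that the minimiser is bounded by $\kappa$.

Now fix $a$, and let $\lambda'\uparrow\lambda$ and $\rho'\to\rho_0'$, so that $c\to\infty$. Divide the optimality condition at depth $k$ by $c^k$. It follows that the minimiser tends to $az$, where $z$ is the unique solution of
$$z_u=y_u\ \text{ at leaves},\qquad\sum_{u\text{ child of }v}\rho_0'(\lambda z_u-z_v)=0\ \text{ at non-leaves}.\tag{4}$$
We have $\|z\|_\infty\le1$, and there are finitely many sets $S$. We may therefore choose the parameters so that every $F_S$ lies in $\mathcal F(\lambda,\Delta,M)$ and its minimiser is as close to $z$ as we wish.

Let each non-leaf choose one *favourite* child, uniformly and independently. Let $\pi$ be the law of the leaf reached by descending from $r$ with weight $M$ on the favourite and weight $1$ on each other child. A step goes to the favourite with probability $\beta=M/(M+d-1)$.

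By (3) and (4), $z_v$ is at least $\lambda$ times this weighted average of its children. Hence $z_r\ge\lambda^D(2\pi(S)-1)$, whereas $z_r=-\lambda^D$ for $S=\emptyset$. Lemma 1 thus applies whenever
$$\pi(S)\lambda^D>\varepsilon.\tag{5}$$

*Lower bound in Theorem 1.* Take $D=t-1$, so that $\lambda^D>\varepsilon$. Let $S$ be the single leaf reached through favourites. Then $\nu=d^{-D}$, and $\pi(S)=\beta^D\to1$ as $M\to\infty$. So (5) holds for large $M$. ∎

*Proof of Theorem 2(a).* Let $D$ be the largest integer with $\lambda^D>2\varepsilon$. Let $S$ consist of the leaves reached with at least $\lfloor\beta D\rfloor$ favourite steps. A binomial variable with mean $\beta D$ is at least $\lfloor\beta D\rfloor$ with probability at least $1/2$ [15], so (5) holds.

For $u\in S$,
$$\pi(u)\ge M^{\beta D-1}(M+d-1)^{-D}=M^{-1}e^{DI}d^{-D}.$$
By symmetry, we may take $\nu=|S|d^{-D}\le Me^{-DI}$. The number $I$ is the relative entropy of one biased step with respect to a uniform step, so $0<I\le\ln M$. Lemma 1 and the inequality $D\ge\ln(1/(2\varepsilon))/\ln(1/\lambda)-1$ give the claim. ∎

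**Remark 2.** Take $M=1$ and $D=t$, and compare $S=\emptyset$ with the set of all leaves. No algorithm confined to distance $t-1$ has worst-case error below $\lambda^t$, even for quadratics. The gain in Theorem 3 comes from reading a sparse part of the neighbourhood.

### C. Proof of Theorem 2(b)

Take $M=2$, six children per non-leaf, and $\gamma=14(1-\lambda)/\lambda\le1$. Put $D=\lfloor\ln(1/(300\varepsilon))/(8\gamma)\rfloor$. The claim is trivial if $D=0$, so assume $D\ge1$. Let
$$F_S(x)=\sum_{u\text{ child of }v}\rho(x_u-x_v)+\frac\gamma2\sum_{v\text{ non-leaf}}x_v^2+\frac12\sum_{u\text{ leaf}}(x_u-\mathbf 1_S(u))^2.$$
The dominance ratio is at most $14/(14+\gamma)=\lambda$ at non-leaves and $2/3$ at leaves. The Hessian eigenvalues lie in $[\gamma,29]$. Projection onto $[0,1]^V$ increases no term, so the minimiser $x$ lies in that cube. Thus $F_S\in\mathcal C$, and $x=0$ when $S=\emptyset$. By strong convexity, it suffices to establish a strict gap for $\rho=\rho_0$.

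Each non-leaf now chooses three favourite children at random. Let $Y(v)$ be four times the number of favourite steps from $r$ to $v$, minus five times the number of other steps. Let $S$ be the set of leaves with $Y\ge0$. By Hoeffding's inequality, we may take $\nu=e^{-D/162}$.

For $v$ with parent $w$, write $\rho_0'(x_v-x_w)=\omega_v(x_v-x_w)$ with $\omega_v\in\{1,2\}$, and put $\omega_r=0$. Consider the walk from $r$ that gives weight $\omega_v$ to the parent, $2$ to each favourite child and $1$ to each other child. Let $\zeta$ be the time at which it reaches a leaf, and let $U$ be that leaf.

By optimality and (3), $x_v\ge e^{-\gamma/9}\,\mathbb E[x_{\text{next node}}]$ at every non-leaf. Optimality at $u\in S$ gives $x_u\ge1/3$. Therefore
$$x_r\ge\tfrac13\,\mathbb E\big[e^{-\gamma\zeta/9}\mathbf 1_S(U)\big].$$

The depth has drift at least $7/11$ per step, so $\mathbb E\zeta\le11D/7$. The drift of $Y$ is at least $(24-15-8)/11=1/11$, so $\mathbb EY(U)\ge D/11$. Since $Y\le4D$, we get $\Pr(U\in S)\ge1/44$, and hence $\mathbb E[\zeta\mid U\in S]\le72D$.

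Jensen's inequality now gives $x_r\ge e^{-8\gamma D}/132>2\varepsilon$. By Lemma 1, $Q\ge e^{D/162}/3$. As $\gamma\le15/\kappa$, the claim follows with $c=1/20000$. ∎

## V. Proof of Theorem 4

Extend each $\varphi_v$ continuously to $\mathbb R$ by constants, and put $\psi_v(m)=m-\varphi_v(m)$. Then $1/\kappa\le\psi_v'\le1$ almost everywhere, and $\psi_v'=1$ outside $[-1,1]$. The array $m^\star=Px^\star$ satisfies
$$m^\star=P\big(m^\star-\psi(m^\star)\big).\tag{6}$$
Since $x_r^\star=\varphi_r(m_r^\star)$, it is enough to estimate $m_r^\star$.

A Newton step for (6) is an expectation over a random walk that stops with probability $\psi'$ at each node. After smoothing, the linearisation error at a node is a small multiple of that same probability. The walk stops only once, so these errors do not accumulate with its length. We first set up these two tools.

### A. Stopped Walks

**Lemma 2.** Let $p:V\to(0,1]$ be bounded away from zero, and let $\xi$ be bounded. The equation
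$$\delta=P\big((1-p)\delta+p\xi\big)\tag{7}$$
has a unique bounded solution, and $\|\delta\|_\infty\le\|\xi\|_\infty$. Moreover, $\delta_v=\mathbb E[\sigma\xi_U]$ for the following walk. It starts at $v$, takes steps drawn from $P$, and stops with probability $p_u$ on each arrival at a node $u$. Here $U$ is its last node and $\sigma$ is the product of its signs.

*Proof.* The right side of (7) is a contraction in $\delta$. Conditioning on the first step shows that the stated expectation solves (7), and the bound follows. ∎

### B. Smoothing

We suppress the node index. Let $Z$ have density $e^{-|z|}/2$, and put
$$\psi_\eta(m)=\mathbb E\,\psi(m+\eta Z),\qquad L(\eta)=\min\{\Lambda,\,2+1/\eta\}.$$
Set $\theta=1/200$ and $\eta_0=400$. Define $\eta_0>\eta_1>\cdots$ by
$$\int_{\eta_k}^{\eta_{k-1}}L(\eta)\,\frac{d\eta}{\eta}=\theta,\tag{8}$$
and write $\psi_k$ for $\psi_{\eta_k}$. Since $L\ge1$, we have $\eta_{k-1}\le e^\theta\eta_k$.

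**Lemma 3.** For all real $m,m'$, all $\eta>0$ and all $k\ge1$:

1. $|\ln\psi_\eta'(m)-\ln\psi_\eta'(m')|\le|m-m'|/\eta$.
2. $|\ln\psi_k'(m)-\ln\psi_{k-1}'(m)|\le\theta$.
3. $|\psi_k(m)-\psi_{k-1}(m)|\le\theta e^\theta\eta_{k-1}\psi_k'(m)$.
4. $\psi(m-\Lambda\eta)\le\psi_\eta(m)\le\psi(m+\Lambda\eta)$.

*Proof.* Part 1 follows from $\psi'\ge0$ and
$$q:=\psi_\eta'(m)=\int\psi'(y)\frac{e^{-|y-m|/\eta}}{2\eta}\,dy.$$

We have $q\ge1/\kappa$. Also $q\ge\frac12e^{-1/\eta}$, because $\psi'=1$ outside $[-1,1]$. For $a\ge0$, we have $|Z|\le a+(|Z|-a)_+$ and $\mathbb E(|Z|-a)_+=e^{-a}$. Taking $a=\ln(1/q)$ gives
$$\mathbb E\big[|Z|\psi'(m+\eta Z)\big]\le q\big(1+\ln(1/q)\big)\le L(\eta)q.$$
Differentiating in $\eta$, we obtain
$$|\partial_\eta\psi_\eta(m)|=\big|\mathbb E[Z\psi'(m+\eta Z)]\big|\le L(\eta)q,$$
$$|\eta\,\partial_\eta q|=\big|\mathbb E[(|Z|-1)\psi'(m+\eta Z)]\big|\le L(\eta)q.$$
By (8) and the second bound, $\ln q$ varies by at most $\theta$ on $[\eta_k,\eta_{k-1}]$. This proves part 2. Integrating the first bound then proves part 3.

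For part 4, take $a=\ln\kappa$. Then
$$\psi_\eta(m)\le\psi(m+a\eta)+\eta\,\mathbb E(Z-a)_+=\psi(m+a\eta)+\frac{\eta}{2\kappa}\le\psi(m+\Lambda\eta).$$
The lower bound is symmetric. ∎

### C. The Algorithm

For each level $k\ge1$ we define two randomised procedures. Every call uses fresh randomness. Let $\mathcal I_k=[-3\theta\eta_k,3\theta\eta_k]$.

- $\mathrm{Node}_k(u)$ returns a pair in $[\frac14,1]\times\mathcal I_k$. Denote its expectation by $(h_u^k,\xi_u^k)$.
- $\mathrm{Walk}_k(u)$ returns a number in $\mathcal I_k$. Denote its expectation by $\delta_u^k$.

These expectations determine the following deterministic arrays, starting from $b^0=19$ and $m^0=g^0=0$:
$$\begin{aligned}b^k&=2h^kb^{k-1},&p^k&=\frac{b^k}{1+b^k},\\ m^k&=m^{k-1}+\delta^k,&g^k&=g^{k-1}+p^k(\delta^k-\xi^k).\end{aligned}\tag{9}$$
Here $m^k$ is the current iterate, $g^k$ stands in for $\psi_k(m^k)$, and $p^k$ is a stopping probability with odds $b^k$.

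Let $B(q)=19q/(20-19q)$, the odds of the probability $0.95q$. Define
$$q^k=\psi_k'(m^{k-1}),\qquad H^k=\frac{B(q^k)}{2b^{k-1}},\qquad R^k=\frac{g^{k-1}-\psi_k(m^{k-1})}{q^k},\tag{10}$$
and put $q^0=1$. The pair $(H_u^k,R_u^k)$ is the target of $\mathrm{Node}_k(u)$. It is an explicit function of $\varphi_u$ and the numbers $h_u^j,\xi_u^j,\delta_u^j$ with $j<k$.

Let $\tau\in(0,1)$ be an absolute constant, fixed in the proof of Lemma 4, and let $N=\lceil3\tau^{-3}\rceil$.

**Procedure $\mathrm{Node}_k(u)$.**

1. Query $u$. For each $1\le j<k$, average $N\cdot128^{k-j}$ calls of $\mathrm{Node}_j(u)$, and equally many calls of $\mathrm{Walk}_j(u)$.
2. Evaluate (9) and (10) at $u$ with these averages in place of the expectations. Call the results $\widetilde H$ and $\widetilde R$.
3. Return their projections onto $[\frac14,1]$ and $\mathcal I_k$, respectively.

**Procedure $\mathrm{Walk}_k(v)$.** Start at $v$ with $\sigma=1$.

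1. Draw $(u,s)$ at the current node, move to $u$, and multiply $\sigma$ by $s$.
2. With probability $1/(1+19\cdot2^k)$, go to step 1.
3. Run tests $j=1,\dots,k$ in this order. Test $j$ calls $\mathrm{Node}_j(u)$ and passes with probability equal to the first output. At the first failure, go to step 2.
4. If all tests pass, make a new call of $\mathrm{Node}_k(u)$ and return $\sigma$ times its second output.

In one round of steps 2 and 3, the probabilities of stopping and of moving on have ratio $19\cdot2^k\prod_{j\le k}h_u^j=b_u^k$. So on each arrival at $u$, the walk stops there with probability exactly $p_u^k$. By Lemma 2, $\delta^k$ solves (7) with $p=p^k$ and $\xi=\xi^k$. Summing over the levels gives the exact identity
$$m^k=P(m^k-g^k).\tag{11}$$

The output of $\mathrm{Node}_k$ is a biased estimate of its target. This does not affect (11), because (9) uses the actual expectations. The bias enters the next targets and is corrected at the next level.

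### D. Convergence Analysis

**Lemma 4.** If $\tau$ is a sufficiently small absolute constant, then at every node and for every $k\ge0$,
$$|g^k-\psi_k(m^k)|\le\theta\eta_k\psi_k'(m^k),\qquad0.95\le\frac{b^k}{B(q^k)}\le1.05.\tag{12}$$

*Proof.* The map $b\mapsto b/(1+b)$ does not increase distances between logarithms. For $k\ge1$, the second part of (12) therefore implies
$$0.9q^k\le p^k\le q^k.\tag{13}$$

For $k=0$, we have $|\psi_0(0)|\le1$. Since $\int\varphi'\le2$, we also have $1\ge\psi_0'\ge1-1/\eta_0\ge e^{-\theta}$. As $\theta\eta_0=2$ and $B(1)=19$, (12) holds. Now let $k\ge1$, and assume (12) at all earlier levels.

*Step 1: the targets lie in the output ranges.* Parts 1 and 2 of Lemma 3, together with $\delta^{j-1}\in\mathcal I_{j-1}$, give
$$|\ln q^j-\ln q^{j-1}|\le4\theta\qquad(1\le j\le k).\tag{14}$$
For $j=1$, use the bound on $\psi_0'$ above. The derivative of $\ln B$ with respect to $\ln q$ lies in $[1,20]$ for $q\in(0,1]$. Hence
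$$|\ln(2H^k)|\le80\theta+\ln(1/0.95)<\ln2,$$
so $H^k\in[\frac14,1]$. By (12) at level $k-1$ and parts 2 and 3 of Lemma 3,
$$|R^k|\le2\theta e^\theta\eta_{k-1}\le3\theta\eta_k.$$

*Step 2: the outputs are nearly correct in expectation.* Fix a node, write $l=k-j$, and mark with a tilde the quantities computed in $\mathrm{Node}_k$. Consider the event that, for all $1\le j<k$,
$$|\tilde h^j-h^j|\le\tau8^{-l},\qquad|\tilde\xi^j-\xi^j|\le\tau8^{-l}\eta_j,\qquad|\tilde\delta^j-\delta^j|\le\tau8^{-l}\eta_j.$$
Single samples have variance at most $1$, $\eta_j^2$ and $\eta_j^2$, respectively. By Chebyshev's inequality, the event fails with probability at most $3\sum_{l\ge1}2^{-l}/(N\tau^2)\le\tau$.

Suppose that it holds. All constants implied below are absolute. Since $h^i,\tilde h^i\ge1/4$,
$$|\ln\tilde p^j-\ln p^j|\le|\ln\tilde b^j-\ln b^j|\le4\tau\sum_{i\le j}8^{-(k-i)}\le5\tau8^{-l}.$$
Moreover, $\eta_j\le2^l\eta_k$, and (13) and (14) give $p^j\le2^lq^k$. Summing the increments in (9), we obtain
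$$|\tilde m^{k-1}-m^{k-1}|\le\tau\eta_k\sum_{l\ge1}4^{-l}\le\tau\eta_k,$$
$$|\tilde g^{k-1}-g^{k-1}|\le O(\tau)\sum_{j<k}8^{-l}p^j\eta_j\le O(\tau)\,q^k\eta_k\sum_{l\ge1}2^{-l}.$$
The factor $q^k$ in the last bound is essential: it cancels the denominator of $R^k$, so no factor $\kappa$ is lost.

By part 1 of Lemma 3, $\psi_k'(\tilde m^{k-1})$ is within a factor $e^\tau$ of $q^k$, and
$$|\psi_k(\tilde m^{k-1})-\psi_k(m^{k-1})|\le e^\tau\tau\eta_kq^k.$$
Substituting in (10) gives $|\widetilde H-H^k|=O(\tau)$ and $|\widetilde R-R^k|=O(\tau)\eta_k$.

By Step 1, projection does not increase these errors. When the event fails, the projected errors are at most $1$ and $\eta_k$. We can therefore fix $\tau$, independently of $k$ and of the instance, so that
$$|h^k-H^k|\le\tfrac1{80},\qquad|\xi^k-R^k|\le\tfrac15\theta\eta_k.\tag{15}$$
Since $b^k/B(q^k)=h^k/H^k$ and $H^k\ge1/4$, this proves the second part of (12). Hence (13) also holds at level $k$.

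*Step 3: the residual is restored.* Write $\psi_k(m^k)-\psi_k(m^{k-1})=\bar q\,\delta^k$. By part 1 of Lemma 3, $\bar q$ is within a factor $e^{3\theta}$ of $q^k$. From (9) and (10),
$$g^k-\psi_k(m^k)=q^k(R^k-\xi^k)+(p^k-q^k)(\delta^k-\xi^k)+(q^k-\bar q)\delta^k.$$
By (13) and (15), the modulus of the right side is at most
$$\theta\eta_kq^k\big[0.2+0.6+3(e^{3\theta}-1)\big]\le0.85\,\theta\eta_kq^k.$$
Finally, $\psi_k'(m^k)\ge e^{-3\theta}q^k>0.85q^k$. This completes the induction. ∎

**Lemma 5.** For every $k$, $\|m^k-m^\star\|_\infty\le2\Lambda\eta_k$.

*Proof.* By part 1 of Lemma 3, moving $m$ by $\eta_k$ in either direction changes $\psi_k(m)$ by at least $(1-e^{-1})\eta_k\psi_k'(m)$. So (12) places $g^k$ between $\psi_k(m^k-\eta_k)$ and $\psi_k(m^k+\eta_k)$. By part 4 and continuity, $g^k=\psi(m^k+z)$ for an array $z$ with $\|z\|_\infty\le(\Lambda+1)\eta_k$.

Write $g^k-\psi(m^\star)=p\,(m^k+z-m^\star)$, with secant slopes $p\in[1/\kappa,1]$. Subtracting (6) from (11) gives
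$$m^k-m^\star=P\big((1-p)(m^k-m^\star)-pz\big).$$
Lemma 2 now applies. ∎

### E. Number of Queries

**Lemma 6.** There is an absolute constant $A$ such that, from any node, $\mathrm{Node}_k$ and $\mathrm{Walk}_k$ make at most $A^k$ and $10A^k$ queries in expectation, respectively.

*Proof.* Let $C_k$ and $W_k$ be the suprema of the two expectations over all nodes. Since $b^k\ge19\cdot2^{-k}$, the walk makes at most $2^k$ moves in expectation.

Whenever test $j$ is started, the walk ends in that round with conditional probability at least $4^{-(k-j+1)}$. So test $j$ is started at most $4^{k-j+1}$ times in expectation. Given the past, each such call has expected cost at most $C_j$. Therefore
$$W_k\le2^k+C_k+\sum_{j=1}^k4^{k-j+1}C_j,$$
$$C_k\le1+N\sum_{j=1}^{k-1}128^{k-j}(C_j+W_j).$$
If the claim holds below $k$, then $C_k\le1+11NA^k\sum_{l\ge1}(128/A)^l\le A^k$ for a large absolute $A$. The first inequality then gives $W_k\le10A^k$. ∎

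*Proof of Theorem 4.* Let $K$ be the first level with $\eta_K\le\varepsilon/(4\Lambda)$. Sum (8) over the levels and split the integral at $\eta=1/\Lambda$. This gives
$$\theta(K-1)\le\Lambda\ln(4/\varepsilon)+2\ln(400\Lambda)+\Lambda.$$
Thus $K=O(\Lambda\ln(2/\varepsilon))$. By Lemma 5, $|m_r^K-m_r^\star|\le\varepsilon/2$.

The sum $\sum_{k=1}^K\mathrm{Walk}_k(r)$ has expectation $m_r^K$. Its terms are independent and bounded by $3\theta\eta_0=6$, so its variance is at most $36K$. The average $\hat m$ of $\lceil864K/\varepsilon^2\rceil$ independent copies is within $\varepsilon/2$ of $m_r^K$ with probability at least $5/6$. The algorithm returns $\varphi_r(\hat m)$.

By Lemma 6, the expected number of queries is $O(K\varepsilon^{-2}A^K)=(2/\varepsilon)^{O(\Lambda)}$. Aborting at six times this bound adds at most $1/6$ to the failure probability. ∎

## VI. Specialisation to Optimal Stopping

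Consider a process with countable state space and horizon $T\ge1$, not necessarily Markov. Stopping after a history $h$ of length at most $T$ earns $G(h)\in[0,1]$. Given any history, a simulator call returns its reward and, before the horizon, an independent sample of the next state.

**Theorem 5.** The optimal expected reward can be estimated to within $\varepsilon$, with probability at least $2/3$, using $(2T/\varepsilon)^{O(\log(2/\varepsilon))}$ simulator calls.

*Proof.* Let $V$ be the set of histories. Let $P$ append one random state, and let it stay in place at histories of length $T$. Put $\lambda=1-\varepsilon/(2T)$. Take $\varphi_h(m)=\max\{G(h),\lambda m\}$ before the horizon, and $\varphi_h\equiv G(h)$ at the horizon.

By backward induction, $x^\star$ at the empty history is the optimal value when rewards are discounted by $\lambda$ per step. It differs from the undiscounted value by at most $1-\lambda^T\le\varepsilon/2$. Apply Theorem 4 with accuracy $\varepsilon/2$. ∎

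The exponent of the horizon is thus logarithmic in $1/\varepsilon$, compared with order $1/\varepsilon$ in [10].

## VII. Conclusions

Under scaled diagonal dominance with general couplings and degree bound at least three, message-passing reads, in the worst case, at most nine times as many nodes as the best randomised algorithm. Any fixed allowance for varying curvature on the edges forces a cost exponential in $1/(1-\lambda)$. When the couplings are bilinear and the scaling is known, convex node terms cost only quasi-polynomially many queries.

These results concern query counts. The constant in Theorem 3 is large, and we make no claim about practical speed. We have not determined whether a bound polynomial in $\kappa$ and $1/\varepsilon$ jointly is possible for bilinear couplings. The exact exponent for finite $M$ in Theorem 2 also remains open.
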